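\documentclass{ifacconf}
\usepackage{natbib,amsmath,amssymb,algorithm,algpseudocode}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{^\top}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}
\begin{frontmatter}
\title{Removing Timescale Separation: Filtered ADMM-Consensus for Methods with a Dimension-Free Linear Rate on Two Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Distributed algorithms are often built by feeding a centralized method with the output of a consensus protocol, and slowing the method until the protocol keeps up. We show that this network-dependent tuning can be avoided. Take a class of uniformly Lipschitz agents, coupled through an average, that is closed under direct sums and rotations. Suppose the centralized method converges linearly for any two of them, uniformly in the dimension. Then a single finite filter, placed inside ADMM-consensus, makes the unmodified method converge linearly in mean square on every connected undirected graph, for all ADMM parameters, under i.i.d.\ activations and packet losses. In general the filter comes from an existence argument. For a primal-dual method for smooth, strongly convex constraint-coupled problems it is an explicit $2\times2$ matrix, valid up to an explicit network-independent step size. Without it, no step size works for all penalties.
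\end{abstract}
\end{frontmatter}

\section{Introduction}

In many methods for optimization over networks, the only global quantity that an agent needs is an average. A distributed version is obtained by estimating that average with a dynamic consensus protocol. \cite{CMN} turned this recipe into a general theory. \cite{MCC} applied it to constraint-coupled optimization with the ADMM-consensus protocol of \cite{BC}, which tolerates asynchrony and packet losses \citep{BCST}.

The guarantees of this theory rest on timescale separation. The method is slowed by a factor $\gamma$, and convergence is proved for $\gamma$ below a threshold that depends on the graph and on the protocol. Agents cannot in general compute this threshold, and it changes when the network does. \cite{MCC} prove such a result for synchronous networks and test the lossy case numerically. \cite{CBNC} treat lossy networks for a gradient method, again with small $\gamma$. Other modular designs \citep{Han,VSL} require a separate stability analysis of each combination of method and protocol. Network-independent step sizes are known for particular algorithms, such as NIDS \citep{LSY} and ADMM itself, and passivity is an established tool for studying such algorithms \citep{HCIL,NF,BPRS,LAL}. Those analyses start from a given algorithm or from components known to be dissipative.

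In this paper, we ask whether convergence of the centralized method is by itself enough to dispense with timescale separation. The answer is positive when the method is Lipschitz and has a dimension-free linear rate for every pair of agents in a class closed under direct sums and rotations. No Lyapunov function, monotonicity or passivity is assumed. We prove that one finite filter, depending only on the class, makes every agent strictly passive. With this filter inside ADMM-consensus, the method converges linearly with its original parameters, on every connected undirected graph and under i.i.d.\ activations and losses (Theorem~\ref{th:main}). The messages keep their size. With a tuned penalty, the rate has the square-root dependence on the spectral gap of optimal decentralized methods \citep{SBBLM}. The filter may slow the method by a factor that depends on the class, and we do not claim that the centralized rate is retained.

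For the primal-dual method of \cite{MCC} we compute the filter. This gives an explicit step size that is valid on all these networks, under the assumptions of that paper (Theorem~\ref{th:pd}). We also show that the unfiltered algorithm has no step size valid for all penalties (Proposition~\ref{pr:neg}).

The proof uses factorized multipliers \citep{ZF} and available storage \citep{Wil}. It is related to converse passivity theorems \citep{KvdS} and to the result of \cite{ADKKM} that a stable polytope of polynomials has a common positive-real multiplier. Time shifts were used to obtain convexity by \cite{MT}, and higher dimensions were used to make a multiplier test exact by \cite{KS}. The main new step is to pair an agent with its mirror image. This turns a two-agent convergence bound into a multiplier that a consensus protocol can implement.

\paragraph*{Notation}
We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|\cdot\|$ for the norm in the space $\ell_2$ of square-summable sequences indexed by $t\ge0$. Both inner products are written $\ip{\cdot}{\cdot}$. A superscript $+$ denotes the value after one update, and $\dagger$ denotes the pseudoinverse.

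\section{Problem formulation}

There are $N\ge2$ agents on a connected undirected graph. Agent $i$ has neighbors $\cN_i$ and degree $\deg_i$. The largest degree is $\Delta$, the Laplacian is $L$, and its smallest positive eigenvalue is $\sigma\le2\Delta$.

An \emph{agent} is a pair of maps $F:\R^n\times\R^{r\times m}\to\R^n$ and $\varphi:\R^n\to\R^{r\times m}$. Its input and output consist of $r$ vectors of $\R^m$, written as rows. The centralized method is
\begin{equation}\label{eq:cen}
\chi_i^{t+1}=F_i(\chi_i^t,y^t),\qquad y^t=\frac1N\sum_{j=1}^N\varphi_j(\chi_j^t).
\end{equation}
Step sizes and all other parameters of the method are part of $F_i$.

Our leading example is the constraint-coupled problem
\begin{equation}\label{eq:pb}
\min_x\ \sum_{i=1}^Nf_i(x_i)\quad\text{subj.~to}\quad\sum_{i=1}^N(A_ix_i-b_i)=0,
\end{equation}
with $m$ constraints. The method of \cite{MCC} has state $\chi_i=(x_i,\lambda_i)$ and $r=2$. The rows of $\varphi_i$ are $A_ix_i-b_i$ and $\lambda_i$. Calling $y^x,y^\lambda$ the rows of $y$, the update is
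\begin{equation}\label{eq:pd}
\begin{aligned}
x_i^+&=x_i-\gamma\big(\nabla f_i(x_i)+A_i\T y^\lambda\big),\\
\lambda_i^+&=\lambda_i+\gamma\big(\kappa(y^\lambda-\lambda_i)+y^x\big),
\end{aligned}
\end{equation}
with $\gamma,\kappa>0$.

Convergence theorems for first-order methods usually hold for a whole class of problems, in every dimension. Two operations describe such classes. The \emph{direct sum} of $(F,\varphi)$ and $(F',\varphi')$ has state $(\chi,\chi')$, input $[y\ \ y']$, update $(F(\chi,y),F'(\chi',y'))$ and output $[\varphi(\chi)\ \ \varphi'(\chi')]$. The \emph{rotation} of $(F,\varphi)$ by an orthogonal matrix $Q\in\R^{m\times m}$ has update $F(\chi,yQ\T)$ and output $\varphi(\chi)Q$. We identify agents that differ by an orthogonal change of state coordinates.

\begin{assumption}\label{as:class}
$\cA$ is a nonempty class of agents with a common $r$, in which $n$ and $m$ may vary. There are $\ell>0$, $a_0\ge1$ and $\theta\in(0,1)$ such that:

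(i) every agent has $F(0,0)=0$ and $\varphi(0)=0$, and both maps are $\ell$-Lipschitz;

(ii) $\cA$ is closed under direct sums and rotations;

(iii) for any two agents of $\cA$ with the same $m$, all trajectories of \eqref{eq:cen} with $N=2$ satisfy $|\chi^t|\le a_0\theta^t|\chi^0|$.
\end{assumption}

\begin{assumption}\label{as:inst}
Method \eqref{eq:cen} has an equilibrium $\chi^\star$, with average $y^\star$. For each $i$, the error dynamics with update $F_i(\chi_i^\star+\chi,y^\star+y)-\chi_i^\star$ and output $\varphi_i(\chi_i^\star+\chi)-\varphi_i(\chi_i^\star)$ belongs to $\cA$.
\end{assumption}

\begin{assumption}\label{as:net}
At each iteration some agents are active and transmit, and each packet is either delivered in that iteration or lost. The activation and delivery patterns are i.i.d.\ over time. For $j\in\cN_i$, agent $i$ receives a packet from $j$ with probability $\pi_{ij}>0$.
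\end{assumption}

Events within one iteration may be arbitrarily correlated, and the agents do not know the probabilities. We set $\pi:=\min\pi_{ij}$. Agent $i$ is then active with some probability $p_i\ge\pi$.

\begin{remark}\label{rm:ex}
Call a cost \emph{regular} if it is $\mu$-strongly convex with $c$-Lipschitz gradient, for fixed $\mu$ and $c$.

(a) Method \eqref{eq:pd} with regular costs and $\underline a^2I\preceq A_iA_i\T\preceq a^2I$, $\underline a>0$, satisfies (i) and (ii). Section~\ref{sec:pd} verifies (iii) for an explicit range of $\gamma$, and also treats rank-deficient $A_i$.

(b) Let $\chi^+=\mathsf A\chi+\mathsf B\nabla f(\mathsf C\chi)$ be a method whose fixed coefficient matrices combine the rows of $\chi$. Suppose it converges linearly from every initial state on regular costs, with constants independent of the dimension. Examples are gradient descent with any step in $(0,2/c)$ and Nesterov's constant-momentum method. To minimize $\frac1N\sum_if_i(x)$ with regular $f_i$, let agent $i$ output $\chi_i$ and $\nabla f_i(\mathsf C\chi_i)$, and set $\chi_i^+=\mathsf Ay^\chi+\mathsf By^\nabla$, where $y^\chi,y^\nabla$ are the two averages. After one step of \eqref{eq:cen} the agents agree and run the original method. Hence Assumptions~\ref{as:class} and~\ref{as:inst} hold.
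\end{remark}

\section{Distributed Algorithm Design}

In ADMM-consensus, agent $i$ stores one variable $z_{ij}\in\R^{r\times m}$ per neighbor. Given its output $u_i:=\varphi_i(\chi_i)$, it obtains an estimate $y_i$ of the average from
\[
e_i+\rho\deg_iy_i=\sum_{j\in\cN_i}z_{ij},\qquad e_i:=y_i-u_i,
\]
where $\rho>0$ is the penalty. We pass $y_i$ and $e_i$ through a filter before they enter this equation.

A \emph{filter} of order $K$ consists of real $r\times r$ matrices $G_1,\dots,G_K$ and $B_0,\dots,B_K$, with $B_0+B_0\T\succ0$. Agent $i$ keeps the values $y_i^{(k)},e_i^{(k)}$, $k=1,\dots,K$, from its own last $K$ activations, and sets
\begin{equation}\label{eq:filter}
v_i:=y_i+\sum_{k=1}^KG_ky_i^{(k)},\quad h_i:=B_0e_i+\sum_{k=1}^KB_ke_i^{(k)}.
\end{equation}
The estimate $y_i$ is now defined by
\begin{equation}\label{eq:node}
h_i+\rho\deg_iv_i=\sum_{j\in\cN_i}z_{ij}.
\end{equation}
This is a linear equation in $y_i$ with the invertible $r\times r$ matrix $B_0+\rho\deg_iI$. Plain ADMM-consensus is the case $K=0$, $B_0=I$. Algorithm~\ref{alg} gives the complete scheme, with relaxation parameter $\beta\in(0,1)$.

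\begin{algorithm}[H]
\begin{algorithmic}
\State \textbf{Initialization}: arbitrary $\chi_i$, $y_i^{(k)}$, $e_i^{(k)}$, $z_{ij}$.
\For{$t=0,1,\dots$}
\If{active}
\State solve \eqref{eq:filter}--\eqref{eq:node} for $y_i$, $e_i$, $v_i$
\State send $m_{ij}=-z_{ij}+2\rho v_i$ to each $j\in\cN_i$
\State $\chi_i\gets F_i(\chi_i,y_i)$
\State shift $y_i$ and $e_i$ into the buffers
\EndIf
\For{each received packet $m_{ji}$}
\State $z_{ij}\gets(1-\beta)z_{ij}+\beta m_{ji}$
\EndFor
\EndFor
\end{algorithmic}
\caption{Filtered ADMM-consensus (Agent $i$)}\label{alg}
\end{algorithm}

\begin{theorem}\label{th:main}
Let $\cA$ satisfy Assumption~\ref{as:class}. There exist a filter of order $K:=\lceil\log(2a_0)/\log(1/\theta)\rceil$ and a constant $c_0>0$, both depending only on $\cA$, with the following property. Take any connected graph, any agents and network satisfying Assumptions~\ref{as:inst} and~\ref{as:net}, any $\rho>0$ and $\beta\in(0,1)$, and any initial condition. Then Algorithm~\ref{alg} satisfies, for some $M<\infty$ and all $t$,
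\begin{equation}\label{eq:rate}
\E|\chi^t-\chi^\star|^2\le M(1-\delta)^t,\quad
\delta:=\frac{c_0\,\pi\beta(1-\beta)}{\rho\Delta+1/(\rho\sigma)}.
\end{equation}
In particular, $\chi^t\to\chi^\star$ almost surely.
\end{theorem}

The proof is in Section~\ref{sec:proof}. Convergence requires no information about the network. Such information only improves the speed: $\rho=(\Delta\sigma)^{-1/2}$ and $\beta=1/2$ give $\delta=c_0\pi\sqrt{\sigma/\Delta}/8$.

\begin{remark}
Assumption~\ref{as:class} constrains each agent, not only the whole population. Some condition of this kind is needed. Suppose the agents are linear and one of them is exponentially unstable when run alone, with $y_i=u_i$. For $\rho=0$ and zero $z$ and buffers, Algorithm~\ref{alg} runs exactly this isolated dynamics. By continuity of eigenvalues, the synchronous algorithm is then unstable for small $\rho$, whatever the filter.
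\end{remark}

\section{Distributed Algorithm Analysis}

Section~\ref{sec:ref} introduces error coordinates. Section~\ref{sec:opt} shows that the filtered agents are strictly passive. Section~\ref{sec:cons} shows that the network turns passivity into linear convergence.

\subsection{Algorithm Reformulation}\label{sec:ref}

Let $\xi_i$ collect $\chi_i$ and the buffers of agent $i$. By \eqref{eq:filter}, the \emph{filtered agent} is a system with state $\xi_i$, input $v_i$ and output $h_i$. At any state of the network we define $v_i$, $h_i$ and $\xi_i^+$ by \eqref{eq:filter}--\eqref{eq:node}, whether or not agent $i$ turns out to be active.

Let $D$ copy the block $v_i$ into all slots $ij$, $j\in\cN_i$, and let $S$ swap the slots $ij$ and $ji$. Then $D$ has operator norm $\sqrt\Delta$, and $D\T(I-S)D=L$. For an edge variable $w$, put $w_s:=(I+S)w/2$ and $w_a:=(I-S)w/2$. These two parts are orthogonal. A \emph{circulation} is a $w$ with $w_s=0$ and $D\T w=0$.

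With $\omega:=z-\rho Dv$, equation \eqref{eq:node} reads $D\T\omega=h$. The packet addressed to slot $ij$ is the $ij$-th block of $\Theta:=S(\rho Dv-\omega)$.

To construct an equilibrium, fill the buffers with $y^\star$ and $y^\star-\varphi_i(\chi_i^\star)$. Then all $v_i^\star$ are equal and $\sum_ih_i^\star=0$. Since the graph is connected, there is $\omega^\star$ with $\omega_s^\star=0$ and $D\T\omega^\star=h^\star$, unique up to a circulation. The point $z^\star:=\rho Dv^\star+\omega^\star$ satisfies $\Theta^\star=z^\star$.

From now on, all variables denote deviations from such an equilibrium. The linear relations above still hold, and they give
\begin{align}
|\Theta|^2&=|z|^2-4\rho\ip vh,\label{eq:energy}\\
\Theta-z&=-2\omega_s-2\rho(Dv)_a.\label{eq:res}
\end{align}
We set $R:=|\Theta-z|^2=4|\omega_s|^2+4\rho^2|(Dv)_a|^2$. None of $v$, $h$, $\Theta-z$ depends on the choice of the circulation.

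\subsection{Optimization-Oriented Part Analysis}\label{sec:opt}

The following lemma is the core of the paper. It concerns a single agent and does not involve the graph.

\begin{lemma}\label{lem:pass}
Under Assumption~\ref{as:class}, there exist a filter of order $K$ and $\alpha\in(0,1]$ such that every filtered agent of $\cA$ admits a function $U$ with
\begin{gather}
\alpha|\xi|^2\le U(\xi)\le|\xi|^2/\alpha,\label{eq:bounds}\\
U(\xi^+)-U(\xi)\le\ip vh-\alpha\big(|\xi|^2+|v|^2+|h|^2\big)\label{eq:diss}
\end{gather}
for all $\xi$ and $v$.
\end{lemma}

The proof is in Appendix~\ref{app}. Its idea is as follows. If no filter existed, some agent would have a trajectory along which $y$ and $e$ are almost uncorrelated at all lags up to $K$. Stacking time shifts of this trajectory makes the rows of $y$ almost orthogonal to those of $e$. A reflection then fixes $y$ and reverses $e$. The agent and its reflection would form a pair for which \eqref{eq:cen} does not contract.

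The lemma has a converse. Along \eqref{eq:cen}, with buffers initially zero, all $v_i$ coincide and $\sum_ih_i=0$. Summing \eqref{eq:diss} over the agents then gives uniform linear convergence for every $N$. So, given (i) and (ii), condition (iii) is equivalent to strict passivity after filtering.

\subsection{Consensus-Oriented Part Analysis}\label{sec:cons}

The next lemma allows an extra term in $R$, which is used in Section~\ref{sec:pd}. Put $H:=\rho\Delta+1/(\rho\sigma)$.

\begin{lemma}\label{lem:net}
Let Assumption~\ref{as:net} hold and let $\alpha\in(0,1]$. Suppose that $U_1,\dots,U_N$ satisfy \eqref{eq:bounds} and that, at every state of the network,
\begin{multline}\label{eq:hyp}
\sum_i\big(U_i(\xi_i^+)-U_i(\xi_i)\big)\le\ip vh\\
-\alpha\big(|\xi|^2+|v|^2+|h|^2\big)+\frac{1-\beta}{8\rho}R.
\end{multline}
Then $\E|\xi^t|^2\le M(1-\delta)^t$ for some $M<\infty$, with $\delta=\alpha^2\pi\beta(1-\beta)/(5H)$.
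\end{lemma}

\begin{pf}
We weight each variable by the inverse of its update probability, as in \cite{IBCH}, and add a cross term in the manner of hypocoercivity \citep{Vil}. Expectations are conditional on the current state.

\emph{Step 1: energy.} Let $W:=\operatorname{diag}(1/\pi_{ij})$ and $|z|_W^2:=\ip z{Wz}$. At each iteration, choose the circulation in $z^\star$ that minimizes $|z|_W$. Then $Z:=Wz$ is orthogonal to all circulations, and $|Z|^2\le|z|_W^2/\pi$. Choosing the circulation anew can only decrease $|z^+|_W$. So \eqref{eq:energy} gives
\begin{align*}
\E|z^+|_W^2-|z|_W^2&\le|(1-\beta)z+\beta\Theta|^2-|z|^2\\
&=-4\beta\rho\ip vh-\beta(1-\beta)R.
\end{align*}
Define $V_0:=\sum_iU_i(\xi_i)/p_i+|z|_W^2/(4\beta\rho)$. By \eqref{eq:hyp},
\begin{equation}\label{eq:V0}
\E V_0^+-V_0\le-\alpha\big(|\xi|^2+|v|^2+|h|^2\big)-\frac{1-\beta}{8\rho}R.
\end{equation}

\emph{Step 2: cross term.} Let $J:=(I-S)DL^\dagger$. It has operator norm $\sqrt{2/\sigma}$, its range is antisymmetric, and $D\T J=LL^\dagger$. Define
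\[
\Psi(z):=\ip{JD\T Z_s}{Z},\qquad\varrho:=\sqrt{\Delta/(2\sigma)}.
\]
Then $|\Psi(z)|\le2\varrho|Z_s||Z_a|\le\varrho|z|_W^2/\pi$. Note also that $\varrho\ge1/2$ and $H\ge2\sqrt2\varrho$.

The increment $z^+-z$ is the $W$-orthogonal projection of the actual increment onto the complement of the circulations. By \eqref{eq:res}, $\Theta-z$ is orthogonal to the circulations. Hence
\[
\E Z^+-Z=\beta(\Theta-z),\qquad\E|z^+-z|_W^2\le\beta^2R.
\]
Expanding the quadratic form $\Psi$ and using \eqref{eq:res},
\begin{multline*}
\E\Psi^+-\Psi\ge-2\beta\ip{JD\T\omega_s}Z\\
-2\beta\rho\ip{JD\T Z_s}{(Dv)_a}-\beta\varrho R/\pi.
\end{multline*}
For the first term, use $D\T\omega_s=h-D\T\omega_a$ and the fact that $\omega_a-JD\T\omega_a$ is a circulation. Since $\omega_a=z-\rho Dv-\omega_s$,
\[
-\ip{JD\T\omega_s}Z=|z|_W^2-\ip{\rho Dv+\omega_s+Jh}Z.
\]
For the second term,
\[
\ip{JD\T Z_s}{(Dv)_a}=\ip{LL^\dagger D\T Z_s}v\le\sqrt\Delta\,|Z||v|.
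\]
Put $b:=2\rho\sqrt\Delta|v|+\sqrt R/2+\sqrt{2/\sigma}\,|h|$. Young's inequality gives $2b|Z|\le|z|_W^2+b^2/\pi$. Moreover, $\rho^2\Delta\le\rho H$, $1/\sigma\le\rho H$ and $3/4+\varrho\le H$. Therefore
\begin{align}
\E\Psi^+-\Psi&\ge\beta|z|_W^2-\frac\beta\pi(b^2+\varrho R)\notag\\
&\ge\beta|z|_W^2-\frac{\beta H}\pi\big(12\rho(|v|^2+|h|^2)+R\big).\label{eq:Psi}
\end{align}

\emph{Step 3: conclusion.} Let $\varepsilon:=\alpha\pi(1-\beta)/(3H)$ and $V:=V_0-\varepsilon\Psi/(4\beta\rho)$. Since $\varepsilon\varrho/\pi\le1/2$,
\[
\alpha|\xi|^2\le V\le\frac{|\xi|^2}{\alpha\pi}+\frac{3|z|_W^2}{8\beta\rho}.
\]
By the choice of $\varepsilon$, \eqref{eq:V0} absorbs the terms in $v$, $h$ and $R$ of \eqref{eq:Psi}. This leaves
\[
\E V^+-V\le-\alpha|\xi|^2-\frac{\varepsilon|z|_W^2}{4\rho}
\le-\min\Big\{\alpha^2\pi,\frac{2\beta\varepsilon}3\Big\}V.
\]
As $H>1$, the minimum is at least $\delta$. The claim follows, with $M$ equal to the initial value of $V/\alpha$.\qed
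\end{pf}

\subsection{Proof of Theorem~\ref{th:main}}\label{sec:proof}

Take the filter and the constant $\alpha$ of Lemma~\ref{lem:pass}. By Assumption~\ref{as:inst}, the lemma applies to the error dynamics of each agent. Summing \eqref{eq:diss} over the agents gives \eqref{eq:hyp}. Lemma~\ref{lem:net} then yields \eqref{eq:rate} with $c_0=\alpha^2/5$. Finally, $\E\sum_t|\chi^t-\chi^\star|^2<\infty$, which implies almost sure convergence.\qed

\section{Robust Algorithm for Constraint-Coupled Problems}\label{sec:pd}

For method \eqref{eq:pd} a filter of order zero suffices. It also covers the case in which the individual matrices $A_i$ are rank deficient, which Remark~\ref{rm:ex}(a) excludes. Let $a>0$ bound the operator norms of the $A_i$, and set $\tau:=\mu/a^2$ and
\begin{equation}\label{eq:B}
B_0:=\begin{bmatrix}\tau&-1\\1&\kappa\end{bmatrix},\quad
\Lambda:=\frac{4c^2+7a^2}\mu+\frac{2a^2}\kappa+2\kappa.
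\end{equation}
The estimate becomes
\[
y_i=(B_0+\rho\deg_iI)^{-1}\Big(B_0u_i+\sum_{j\in\cN_i}z_{ij}\Big).
\]
Compared with \cite{MCC}, only this formula changes. The memory and the message size are the same.

\begin{theorem}\label{th:pd}
Let each $f_i$ be $\mu$-strongly convex with $c$-Lipschitz gradient, and let $[A_1\ \cdots\ A_N]$ have full row rank. Let $\kappa>0$ and $0<\gamma\le1/(2\Lambda)$. Run Algorithm~\ref{alg} with the agents \eqref{eq:pd}, $K=0$ and $B_0$ as in \eqref{eq:B}. Then, on every connected graph, under Assumption~\ref{as:net}, for all $\rho>0$ and $\beta\in(0,1)$ and from every initial condition, the iterates $(x_i^t,\lambda_i^t)$ converge linearly in mean square to $(x_i^\star,\lambda^\star)$. Here $x^\star$ is the solution of \eqref{eq:pb} and $\lambda^\star$ is its multiplier.
\end{theorem}

\begin{pf}
The point $(x_i^\star,\lambda^\star)_i$ is an equilibrium of \eqref{eq:cen}. We work with deviations from it and drop the index $i$. Let $g$ be the deviation of the gradient, so that $\ip xg\ge\mu|x|^2$ and $|g|\le c|x|$. We have $v=y$, $h=B_0e$, $y^x=Ax+e^x$ and $y^\lambda=\lambda+e^\lambda$. The update is $x^+=x-\gamma d_x$, $\lambda^+=\lambda+\gamma d_\lambda$, with
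\[
d_x:=g+A\T y^\lambda,\qquad d_\lambda:=\kappa e^\lambda+Ax+e^x.
\]
Define
\begin{align*}
U&:=(|x|^2+|\lambda|^2)/(2\gamma)+\ip\lambda{Ax},\\
\cD&:=\tfrac\mu2|x|^2+\tfrac\tau2|e^x|^2+\kappa|e^\lambda|^2.
\end{align*}
The cross term in $U$ is that of \cite{QL}. Since $\Lambda\ge4a$, we have $\gamma a\le1/2$. So $U$ lies between $1/(4\gamma)$ and $3/(4\gamma)$ times $|x|^2+|\lambda|^2$.

Using $A\T\lambda=d_x-g-A\T e^\lambda$, we find
\[
U^+-U=-\ip x{d_x}+\ip\lambda{d_\lambda}+\gamma\Xi,
\]
where
\begin{multline*}
\Xi:=-\tfrac12|d_x|^2+\ip{d_x}{g+A\T e^\lambda-\gamma A\T d_\lambda}\\
+\tfrac12|d_\lambda|^2+\ip{d_\lambda}{Ax}.
\end{multline*}
The off-diagonal entries of $B_0$ cancel the primal-dual coupling:
\begin{multline*}
-\ip x{d_x}+\ip\lambda{d_\lambda}-\ip vh\\
=-\ip xg-\kappa|e^\lambda|^2-\tau\ip{Ax+e^x}{e^x}\le-\cD.
\end{multline*}
By the Cauchy--Schwarz inequality,
\[
|g+A\T e^\lambda|^2\le\Big(\frac{2c^2}\mu+\frac{a^2}\kappa\Big)\cD,\quad
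|d_\lambda|^2\le\Big(\kappa+\frac{4a^2}\mu\Big)\cD,
\]
and $|Ax|^2\le2a^2\cD/\mu$. Young's inequality and $\gamma a\le1/2$ then give
\begin{align*}
\Xi&\le-\tfrac14|d_x|^2+2|g+A\T e^\lambda|^2+\tfrac32|d_\lambda|^2+\tfrac12|Ax|^2\\
&\le-\tfrac14|d_x|^2+\Lambda\cD.
\end{align*}
Consequently,
\begin{equation}\label{eq:pddiss}
U^+-U\le\ip vh-\tfrac12\cD-\tfrac\gamma4|d_x|^2.
\end{equation}

Now restore the indices and put
\[
\Sigma:=\sum_i\big(\tfrac12\cD_i+\tfrac\gamma4|d_{x,i}|^2\big)+\frac{1-\beta}{8\rho}R.
\]
The quantities $x_i$, $e_i$, $h_i$, $y_i^x$ and $A_i\T y_i^\lambda=d_{x,i}-g_i$ are all $O(\sqrt\Sigma)$, with constants independent of the state. So are the differences $y_i-y_j$, because $R\ge4\rho^2|(Dv)_a|^2$ and the graph is connected. Hence $A_i\T y_1^\lambda=O(\sqrt\Sigma)$ for every $i$. The rank assumption gives $y_1^\lambda=O(\sqrt\Sigma)$, and the same follows for all $y_i^\lambda$ and $\lambda_i$.

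Thus $\alpha(|\xi|^2+|v|^2+|h|^2)\le\Sigma$ for some $\alpha>0$, which may depend on the instance and on the network. After decreasing $\alpha$ if necessary, \eqref{eq:bounds} holds and \eqref{eq:pddiss} implies \eqref{eq:hyp}. Lemma~\ref{lem:net} concludes the proof.\qed
\end{pf}

If $A_iA_i\T\succeq\underline a^2I$ for every $i$, then $\underline a|y_i^\lambda|\le|d_{x,i}|+c|x_i|$. In that case \eqref{eq:pddiss} gives \eqref{eq:diss} with an $\alpha$ that is independent of the network and of the dimension. This verifies Remark~\ref{rm:ex}(a), and \eqref{eq:rate} holds with the filter \eqref{eq:B}. It applies, for instance, to balance constraints with $A_i=I$.

\section{An Example with Three Agents}

We now show that the algorithm analyzed by \cite{MCC} does need timescale separation. Consider the triangle with $m=1$, $f_i(x_i)=x_i^2/2$, $b_i=0$, $A_1=a$ and $A_2=A_3=0$. Theorem~\ref{th:pd} applies to this instance.

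\begin{proposition}\label{pr:neg}
Let $a^2>2\kappa$, and run \eqref{eq:pd} with plain ADMM-consensus, $\beta=1/2$, synchronously and without losses. For every $\gamma>0$ and all sufficiently small $\rho>0$, some trajectories diverge exponentially.
\end{proposition}

\begin{pf}
We look for a solution proportional to $q^t$, with $q=1+\gamma s\notin\{0,1\}$. Put $k:=(q-1)/q$. By \eqref{eq:res}, the update of $z$ is equivalent to $\omega_s=-\rho k(Dy)_s$ and $\omega_a=-\rho k^{-1}(Dy)_a$. Since $y-u=D\T\omega$, each of the two channels satisfies $u=Ey$, where
\[
E:=I+\tfrac\rho2\big(k(4I-L)+k^{-1}L\big).
\]
This matrix has the eigenvalue $E_0=1+2\rho k$ on constant vectors, and $E_1=1+\rho k/2+3\rho/(2k)$ on their orthogonal complement.

Eliminating $x$, $\lambda$ and $y^x$ from \eqref{eq:pd} gives
\[
E\big(sE+\kappa(E-I)\big)y^\lambda=-\frac{a^2y_1^\lambda}{1+s}\,(1,0,0)\T.
\]
Put $P_j:=E_j(sE_j+\kappa(E_j-1))$. If $P_0P_1\ne0$, there is a solution with $x_1\ne0$ whenever
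\begin{equation}\label{eq:sec}
(1+s)P_0P_1/a^2+(P_1+2P_0)/3=0.
\end{equation}
Let $\epsilon^2:=3\rho/(2\gamma)$ and $s=\epsilon\nu$. For $\nu$ near a nonzero value, $E_0=1+O(\epsilon^3)$ and $E_1=1+\epsilon/\nu+\gamma\epsilon^2+O(\epsilon^3)$. Hence $P_0=\epsilon\nu+O(\epsilon^3)$ and
\[
P_1=\epsilon(\nu+\kappa/\nu)+\epsilon^2(2+\kappa/\nu^2+\kappa\gamma)+O(\epsilon^3).
\]
Divided by $\epsilon$, equation \eqref{eq:sec} is analytic in $(\nu,\epsilon)$ and reads
\[
\nu+\frac\kappa{3\nu}+\epsilon\Big(\frac{2+\kappa/\nu^2+\kappa\gamma}3+\frac{\nu^2+\kappa}{a^2}\Big)=O(\epsilon^2).
\]
The implicit function theorem gives a root
\[
\nu=\mathrm i\sqrt{\kappa/3}+\tfrac\epsilon6\big(1-\kappa\gamma-2\kappa/a^2\big)+O(\epsilon^2),
\]
at which $P_0P_1\ne0$. For this root,
\[
|q|^2=1+\tfrac\rho2\big(1-2\kappa/a^2\big)+O(\rho^{3/2}),
\]
which exceeds one for small $\rho$. The real or the imaginary part of this solution is a diverging trajectory.\qed
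\end{pf}

The instability persists when $A_2$ and $A_3$ are small and nonzero. By Remark~\ref{rm:ex}(a), Theorem~\ref{th:main} is therefore false if the filter is required to be the identity.

\section{Conclusions}

For uniformly Lipschitz classes of agents that are closed under direct sums and rotations, a dimension-free linear rate on two agents is enough to run a centralized method on any connected undirected network with i.i.d.\ activations and losses. Only a fixed filter in the consensus protocol is needed, and it is explicit for the primal-dual method \eqref{eq:pd}. We have not given a general procedure for computing the filter or for making $c_0$ large. Delays and losses correlated over time are also outside our results.

\appendix
\section{Proof of Lemma~\ref{lem:pass}}\label{app}

Throughout, $C$ denotes constants that depend only on $\cA$. By the choice of $K$, $a_0\theta^K\le1/2$. For a trajectory $\chi^{t+1}=F(\chi^t,y^t)$ we write $e^t:=y^t-\varphi(\chi^t)$. Sequences are extended by zero to $t<0$.

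\emph{Step 1: mirror pairs.} Let $(F,\varphi)\in\cA$ and let $P$ be an orthogonal projection of $\R^m$. Pair the agent with its rotation by $Q=2P-I$, and start both at the same state $\chi$. The average output is $\varphi(\chi)P$, and $PQ\T=P$. So the two states remain equal and follow $\chi^+=F(\chi,\varphi(\chi)P)$. By (iii), this system halves the norm of its state in $K$ steps. It is uniformly Lipschitz. Hence every solution of
\begin{equation}\label{eq:proj}
\chi^{t+1}=F(\chi^t,\varphi(\chi^t)P)+w^t
\end{equation}
satisfies
\begin{equation}\label{eq:half}
|\chi^{t+K}|\le\tfrac12|\chi^t|+C\sum_{j=0}^{K-1}|w^{t+j}|,
\end{equation}
and consequently $\|\chi\|\le C(|\chi^0|+\|w\|)$.

Any trajectory of the agent solves \eqref{eq:proj} with $P=0$ and $|w^t|\le\ell|y^t|$. It also solves \eqref{eq:proj} with $P=I$ and $|w^t|\le\ell|e^t|$. Thus
\begin{equation}\label{eq:gain}
\|\chi\|+\|e\|\le C(|\chi^0|+\|y\|),\quad\|y\|\le C(|\chi^0|+\|e\|).
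\end{equation}
Every sequence $e$ is produced by exactly one input, namely $y^t=\varphi(\chi^t)+e^t$. So for $\chi^0=0$ the map $y\mapsto e$ is a bijection of $\ell_2$.

\emph{Step 2: the correlations cannot all be small.} For a trajectory with $0\ne y\in\ell_2$, define
\[
\Gamma_k:=\sum_ty^t(e^{t-k})\T\in\R^{r\times r}.
\]
Let $\cK$ be the set of all points
\[
\big(\Gamma_{-K},\dots,\Gamma_K,|\chi^0|^2\big)/\|y\|^2,
\]
taken over all agents of $\cA$ and all such trajectories. We claim that $\cK$ is bounded away from the origin.

Consider a point of $\cK$ with norm at most $\eta>0$, and put $s:=\|y\|$. Take the direct sum of copies of the agent indexed by $j=-K,\dots,j_1$, and denote it again by $(F,\varphi)$. For $0\le t\le K$, let $X^t$, $Y^t$ and $E^t$ collect $\chi^{t+j}$, $y^{t+j}$ and $e^{t+j}$ over these $j$. Then $\varphi(X^t)=Y^t-E^t$. Moreover,
\[
|X^{t+1}-F(X^t,Y^t)|\le|\chi^0|\le\sqrt\eta\,s,
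\]
because only the copy with $t+j=-1$ can violate the dynamics. As $j_1\to\infty$,
\[
|X^t|\to\|\chi\|,\quad|Y^t|\to s,\quad Y^t(E^{t'})\T\to\Gamma_{t-t'}.
\]
So for large $j_1$ we have $|Y^t(E^{t'})\T|\le2\eta s^2$ for all $0\le t,t'\le K$.

Let $\Omega:=\sum_{t=0}^K(Y^t)\T Y^t$, and let $P$ project onto the eigenvectors of $\Omega$ with eigenvalue above $\eta s^2$. Each row $\mathsf y$ of $Y^t$ satisfies $\mathsf y\T\mathsf y\preceq\Omega$. Therefore
\[
|Y^t(I-P)|^2\le r\eta s^2.
\]
Since $P\preceq\Omega/(\eta s^2)$, we also have
\[
|E^tP|^2\le\frac1{\eta s^2}\sum_{t'=0}^K|Y^{t'}(E^t)\T|^2\le4(K+1)\eta s^2.
\]
Together these give
\begin{equation}\label{eq:close}
|Y^t-\varphi(X^t)P|=|Y^t(I-P)+E^tP|\le C\sqrt\eta\,s.
\end{equation}
The direct sum belongs to $\cA$, and $X^t$ solves \eqref{eq:proj} with $|w^t|\le C\sqrt\eta\,s$. By \eqref{eq:half} and \eqref{eq:close},
\[
|X^K|\le\tfrac12|X^0|+C\sqrt\eta\,s,\quad|Y^0|\le\ell|X^0|+C\sqrt\eta\,s,
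\]
with $C$ independent of $j_1$. Let $j_1\to\infty$. The first bound gives $\|\chi\|\le C\sqrt\eta\,s$, and the second then gives $s\le C\sqrt\eta\,s$. Hence $\eta\ge C^{-2}$, which proves the claim.

\emph{Step 3: a common multiplier.} The quantities $\Gamma_k$, $|\chi^0|^2$ and $\|y\|^2$ add under direct sums. Take two points of $\cK$, given by inputs $y$ and $y'$. The direct sum of $n_1$ copies of the first trajectory and $n_2$ copies of the second gives their convex combination with weights proportional to $n_1\|y\|^2$ and $n_2\|y'\|^2$. These weights are dense, so the closure of $\cK$ is convex.

By Step 2, this closure can be strictly separated from the origin. So there are real matrices $M_{-K},\dots,M_K$ such that, for all agents, all $\chi^0$ and all $y\in\ell_2$,
\begin{equation}\label{eq:mult}
\ip y{Te}\ge\|y\|^2-C|\chi^0|^2,\quad(Te)^t:=\sum_{|k|\le K}M_ke^{t-k}.
\end{equation}
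Here $\ip y{Te}=\sum_k\ip{M_k}{\Gamma_k}$, and the case $y=0$ is trivial.

\emph{Step 4: causal factors.} Fix one agent and let $\chi^0=0$. By \eqref{eq:mult}, \eqref{eq:gain} and the bijectivity of $y\mapsto e$,
\[
\|Te\|\ge\|e\|/C,\qquad\|T^*y\|\ge\|y\|/C
\]
for all $e,y\in\ell_2$. The operator $T$ acts on each of the $m$ columns separately. So the block Toeplitz operator with symbol $M(\zeta):=\sum_kM_k\zeta^k$ is invertible on $\R^r$-valued sequences.

We use the following theorem of \cite{GK}; see also \citet[Ch.~6]{BS}. If the block Toeplitz operator of a matrix Laurent polynomial $M$ is invertible, then $M=M_-M_+$ on the unit circle, where $M_+^{\pm1}$ are analytic on $|\zeta|\le1$ and $M_-^{\pm1}$ are analytic on $|\zeta|\ge1$, including infinity. The factors are unique under the normalization $M_-(\infty)=I$.

By uniqueness, the factors have real coefficients. The identity $M_+=M_-^{-1}M$ shows that $M_+$ contains no power above $K$. Likewise, $M_-=MM_+^{-1}$ contains no power below $-K$. We may therefore define the filter by
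\[
M_-(1/\zeta)\T=I+\sum_{k=1}^KG_k\zeta^k,\qquad M_+(\zeta)=\sum_{k=0}^KB_k\zeta^k.
\]
Let $G$ and $B$ be the corresponding causal convolutions. Then $G$ has a bounded causal inverse on $\ell_2$, and
\begin{equation}\label{eq:fact}
\ip y{Te}=\ip{Gy}{Be}.
\end{equation}

\emph{Step 5: the storage function.} Start a filtered agent at any state $\xi^0$ and apply any input $v\in\ell_2$. The initial buffers affect \eqref{eq:filter} only during the first $K$ steps. Hence
\[
\|v-Gy\|+\|h-Be\|\le C|\xi^0|,
\]
and in particular $y\in\ell_2$. By \eqref{eq:gain}, \eqref{eq:mult} and \eqref{eq:fact},
\[
\ip vh\ge\|y\|^2-C|\xi^0|\big(\|y\|+|\xi^0|\big)\ge\tfrac12\|y\|^2-C|\xi^0|^2.
\]
Also, by \eqref{eq:gain},
\[
\|\xi\|^2+\|v\|^2+\|h\|^2\le C\big(\|y\|^2+|\xi^0|^2\big).
\]
So there is $\alpha_0>0$, depending only on $\cA$, for which
\[
U(\xi^0):=\sup_{v\in\ell_2}\Big\{\alpha_0\big(\|\xi\|^2+\|v\|^2+\|h\|^2\big)-\ip vh\Big\}
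\]
is at most $C|\xi^0|^2$. The choice $v=0$ gives $U(\xi^0)\ge\alpha_0|\xi^0|^2$. Fixing the first input and maximizing over the others gives \eqref{eq:diss} with $\alpha_0$ in place of $\alpha$. Now take $\alpha:=\min\{\alpha_0,1/C,1\}$.

Finally, at $\xi=0$ we have $h=B_0v$ and $U=0$. So \eqref{eq:diss} gives $\ip v{B_0v}\ge\alpha|v|^2$ for all $v$. Thus $B_0+B_0\T\succ0$, as required of a filter.\qed

\end{document}
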